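# Optimal Communication in Heterogeneous Asynchronous Multi-player Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized algorithms for multi-player bandits usually coordinate through deliberate collisions. This is cheap when everyone plays at every timestep. In the asynchronous model, where each player is active only with its own probability, efficient communication has remained an open problem. We determine, up to polylogarithmic factors, the time needed for any set of players to deliver their messages to any common set of receivers. The result holds for arbitrary activation probabilities and any number of arms, with players observing only their own rewards and messages exceeding a length that depends only on the number of arms. In the optimal protocol, senders speak simultaneously and crowds of bystanders amplify what they overhear. With $N$ players of activation probability $1/N$, everyone learns one bit from everyone in $\tilde O(N^2)$ steps, while one direct exchange between two players takes about $N^3$. The matching lower bound uses a random cut. As applications, we remove the central controller from CUCB, and we show that selfish players start to cooperate at a horizon of order $N^2$, up to a logarithm.

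## 1 Introduction

In multi-player multi-armed bandits (MMAB), several radio devices repeatedly choose among channels of unknown quality, and devices that choose the same channel lose their packets. The devices have no side channel, so coordination is as much of an obstacle as learning. See Boursier and Perchet (2024) for a survey.

Boursier and Perchet (2019) showed that players can encode messages in collisions and thereby imitate a centralized learner. This remains possible when players see only their rewards and cannot tell a collision from a bad draw (Shi et al., 2020; Huang et al., 2022). These protocols need the sender and the receiver to be present at the same timesteps.

Devices in the Internet of Things wake up rarely and at different rates. In asynchronous MMAB (Bonnefoi et al., 2017), player $i$ is accordingly active only with probability $p_i$. The learning algorithms of Dakdouk (2022) and Richard et al. (2024) rely on a separate means of communication. Arroues-Paykin, Boursier and Perchet (2026) recently gave approximation oracles for the heterogeneous case, which yield a centralized learner. They single out decentralization as a major open challenge, and ask how a protocol should trade fast exchanges between frequently active players against parallel exchanges. We answer this question.

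**Contributions.** We define an explicit quantity $T^\star$, given by (1) below, which depends on the activation probabilities, the number of arms $K$, the message lengths and the set of receivers. Section 3 shows that every protocol needs $T^\star$ steps, up to polylogarithmic factors, however adaptive or interactive it is.

Section 4 gives a matching protocol. It covers point-to-point communication, broadcast, gathering at a leader and all-to-all exchange. It assumes messages of at least $\min\{K,\sum_ip_i\}^2$ bits, which is no restriction when $K=1$ or $\sum_ip_i\le1$. Direct exchanges turn out to be polynomially suboptimal. When $\sum_ip_i\le 1$, a full all-to-all exchange costs essentially no more than delivering the least active player's message alone.

Section 5 gives two applications. The regret bound that Arroues-Paykin et al. obtain for a central controller holds without one, at an additive polylogarithmic cost. Their unbounded price of stability persists under repeated play for $o(N^2)$ steps, and disappears beyond $N^2\ln N$ steps.

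## 2 Preliminaries and notations

There are $N\ge2$ players with activation probabilities $1>p_1\ge\dots\ge p_N>0$. The $K$ arms have independent Bernoulli rewards with means $\theta_k\in[c_0,1-c_0]$, for a fixed $c_0>0$. At each timestep:

- each player selects an arm or abstains, which defines an allocation $S=(S_1,\dots,S_K)$ of disjoint sets of players;
- player $i$ is active with probability $p_i$, independently, and if so it *pulls* the selected arm;
- a player that pulls an arm alone receives its reward, and all other players receive $0$.

A player observes only its own activations and rewards. Players know their index, the $p_i$, $c_0$ and the time. They have private randomness and a shared random seed. Our protocol does not use $\theta$, and our lower bound holds even if $\theta$ is known.

The *mass* of a set of players is the sum of their activation probabilities. The letters $c,C$ denote positive constants that depend only on $c_0$ and may change from line to line.

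**Definition 1 (Communication problem).** Player $i$ holds a message of $b_i\ge0$ bits, and is a *source* if $b_i>0$. A nonempty set $D$ of *receivers* is given, with $D\ne\{i\}$ for every source $i$. A protocol of fixed duration has error $\delta\le1/3$ if, whatever the messages, all receivers output all messages with probability at least $1-\delta$.

Let $r=\min_{j\in D}p_j$ and $L=\ln\big(N\sum_ib_i/(p_N\delta)\big)$. For $n\in[N]$, set
$$M_n=p_1+\dots+p_n,\qquad \lambda_n=\min\{M_n,1\},\qquad \kappa_n=\min\{M_n,K\},\qquad \rho_n=p_n\lambda_n\kappa_n .$$
Our main quantity is
$$T^\star=\min_{n_1,\dots,n_N\in[N]}\Bigg\{\underbrace{\max_i\frac{b_i}{p_i^2\lambda_{n_i}}}_{\text{speaking}}+\underbrace{\sum_i\frac{b_i}{\rho_{n_i}}}_{\text{relaying}}+\underbrace{\sum_i\frac{b_i}{r\lambda_{n_i}^2}}_{\text{listening}}\Bigg\}+\underbrace{\frac1K\sum_ib_i\Big(\frac1{p_i}+|D|\Big)}_{\text{airtime}}.\tag{1}$$
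Here message $i$ is relayed by the $n_i$ most active players. Enlisting more relays makes speaking and listening faster and keeps more arms busy, but relaying then proceeds at the pace of the slowest relay.

We split the sources into $O(L^2)$ *groups*. A group $G$ consists of $g$ sources with $p_i\in[p,2p)$ and $b_i\in[b,2b)$, where $p$ and $b$ are powers of two. If the least active receiver $\max D$ is a source, it forms a group of its own. Let
$$\Psi_G=\min_{n}\Big\{\frac b{p^2\lambda_n}+\frac{gb}{\rho_n}+\frac{gb}{r\lambda_n^2}\Big\}+\frac{gb}K\Big(\frac1p+|D|\Big).$$
Then
$$\tfrac14\max_G\Psi_G\le T^\star\le2\sum_G\Psi_G.\tag{2}$$
For the right inequality, give each source the minimizer of its group. For the left one, take $n=n_i$ for the member $i\in G$ that minimizes $1/\rho_{n_i}+1/(r\lambda_{n_i}^2)$.

## 3 Lower bound for the communication problem

**Theorem 2.** *Every protocol with error at most $1/3$ has duration $T\ge c\,T^\star/L^4$.*

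We start from the cut-set principle (Cover and Thomas, 2006): pool the observations of a set $A$ containing a receiver, and bound the information entering $A$.

Bounding each cut separately is not enough. Take one arm, a source and a receiver of activation probability $p$, and $p^{-3}$ bystanders of activation probability $p^3$. Whichever side holds most bystanders could use them to pass order $p^2$ bits per step across the cut, whereas (1) allows only order $p^3$.

Niesen and Diggavi (2013) overcome a similar obstacle in Gaussian diamond networks by placing some relays on the receiver's side. We draw such a cut at random, with non-uniform probabilities. The protocol cannot depend on the cut, so the members of $A$ form an unbiased poll of what the other players are doing.

Call $\pi\in[0,1]^N$ *admissible* if $\pi_j=1$ for some $j\in D$, if $\pi_l<1$ implies $p_l\le1/2$, and if $\pi_l>0$ implies $\pi_l\ge p_l$. For a set $U$ of players, let
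$$a(U)=\sum_{l\in U}\pi_lp_l,\qquad v(U)=\Big(\sum_{l\in U:\,\pi_l=0}p_l\Big)^2+\sum_{l\in U:\,0<\pi_l<1}\frac{p_l^2}{\pi_l},\qquad m(U)=\sum_{l\in U:\,\pi_l>0}p_l .$$

**Lemma 3 (Random cut).** *For every admissible $\pi$,*
$$\sum_i(1-\pi_i)b_i\le CT\max_S\sum_{k}a(S_k)\,v(S_k)\,e^{-m(S_k)/32}.$$

*Proof.* Draw the messages uniformly. Put each player $l$ in $A$ with probability $\pi_l$, independently of everything else.

First fix $A$. By Fano's inequality applied to each bit, the observations of $A$ carry information at least $c\sum_{i\notin A}b_i$ about the other messages, given the messages of $A$ and all shared and private seeds. We bound this information with the chain rule. One timestep contributes at most the expected Kullback–Leibler divergence from the law of its observations given the entire past to any law that $A$ can compute.

Let $w_l=-\ln(1-p_l)$. A player $i\in A\cap S_k$ is the only member of $A$ to pull arm $k$ with probability $p_ie^{-y_0}$. Its reward then has mean $\theta_ke^{-y}$, where
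$$y_0=\sum_{l\in S_k\cap A,\ l\ne i}w_l,\qquad y=\sum_{l\in S_k\setminus A}w_l .$$
These rewards are conditionally independent across arms, and the law of all other observations is known to $A$. We let $A$ predict the mean $\theta_ke^{-\hat y}$, with
$$\hat y=\sum_{l\in S_k\cap A,\ l\ne i}w_l(1/\pi_l-1).$$
The function $u\mapsto \mathrm{kl}(\theta_ke^{-y},\theta_ke^{-u})$ and its derivative vanish at $y$. Its second derivative is at most $e^{-u}/c_0^2$ for $u\ge0$. Hence $i$ contributes at most
$$C\,\mathbf 1\{i\in A\}\,p_i\,(W-\hat W)^2e^{-\min\{W,\hat W\}},\qquad W=y_0+y,\quad\hat W=y_0+\hat y .$$

Now fix the allocation and average over $A$. Note that $\hat W$ is independent of $\mathbf 1\{i\in A\}$. Let $W_0$, $W_1$ and $\bar Z$ be the sums of $w_l$ over the players of $S_k\setminus\{i\}$ with $\pi_l=0$, $\pi_l=1$ and $0<\pi_l<1$ respectively. Then
$$W=W_0+W_1+\bar Z,\qquad \hat W=W_1+Z,$$
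where $Z$ has mean $\bar Z$ and is a sum of independent terms $\mathbf 1\{l\in A\}w_l/\pi_l\in[0,2]$. Let $V$ be the sum of their second moments. We have $V\le2\bar Z$ and $W_0^2+V\le4v(S_k)$.

We split $\mathbb E[(W-\hat W)^2e^{-\min\{W,\hat W\}}]$ in two parts.

- The event $Z\ge\bar Z/2$ contributes at most $(2W_0^2+2V)e^{-W_1-\bar Z/2}$.
- Sums of independent nonnegative variables satisfy $\mathbb P(Z\le\bar Z-t)\le e^{-t^2/(2V)}$ (Maurer, 2003). So the event $Z<\bar Z/2$ has probability at most $e^{-x}$, where $x=\bar Z^2/(8V)\ge\bar Z/16$. It contributes at most
$$(2W_0^2+16Vx)e^{-W_1-x}\le(2W_0^2+16V)e^{-W_1-\bar Z/32}.$$

Since $W_1+\bar Z\ge m(S_k)-1$, player $i$ contributes at most $C\pi_ip_i\,v(S_k)e^{-m(S_k)/32}$ on average. Summing over players and timesteps proves the lemma. ∎

The next lemma controls the players that are too slow to be useful relays.

**Lemma 4.** *Suppose that $\rho_l\le\rho$ for all $l>n$. Given an allocation, let $t_k$ and $m_k$ be the sums of $p_l^{3/2}$ and of $p_l$ over $l\in S_k$ with $l>n$. Then $\sum_kt_k^2e^{-m_k/32}\le C_1L^2\rho$, for an absolute constant $C_1\ge1$.*

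*Proof.* Split the players $l>n$ into $O(L)$ dyadic classes of activation probability. Consider a class with last index $l$ and mass $x_k$ on arm $k$. It contributes to $t_ke^{-m_k/64}$ at most
$$\sqrt{2p_l}\,x_ke^{-x_k/64}\le C\sqrt{p_l}\min\{x_k,1\}.$$
As $\sum_kx_k\le M_l$, we have $\sum_k\min\{x_k,1\}^2\le\lambda_l\kappa_l$. The contribution of the class thus has Euclidean norm at most $C\sqrt{\rho}$. The triangle inequality concludes. ∎

**Proof of Theorem 2.** By (2), it suffices to prove $\Psi_G\le CL^2T$ for each group $G$. Let $R=gb/T$. Let $j=\max D$, unless $G=\{\max D\}$, in which case $j$ is any other receiver.

Player $j$ learns at most one bit per activation, so $R\le Cp_j$. Set $\sigma^2=\varepsilon R$ for a small constant $\varepsilon$, so that $\sigma^2\le p_j/8$. Let $n$ be the largest index such that $n=j$ or $\rho_n\ge\sigma^2/(C_1L^2)$. Every $l>n$ satisfies $p_l\le p_j$ and $p_l^3\le\rho_l\le1/8$.

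We will use admissible vectors $\pi$ that are positive beyond $n$ and at most $1/2$ on $G$. Suppose that for every allocation,
$$a(S_k)\le F_k+\gamma t_k,\qquad v(S_k)\le Q_k+t_k/\gamma,$$
with nonnegative $F_k,Q_k$ summing to at most $F$ and $Q$. Then Lemmas 3 and 4 and the Cauchy–Schwarz inequality give
$$R\le C(F+\gamma\sigma)(Q+\sigma/\gamma).\tag{3}$$

*Listening.* We claim that $R\le Cp_j\lambda_n^2$. This is already known if $M_n\ge1/2$. Otherwise, take
$$\gamma=\min\Big\{\frac{p_j}\sigma,\frac1{2\sqrt{p_j}}\Big\}\ge\sqrt{p_j}.$$
Set $\pi_j=1$, $\pi_l=0$ for the other $l\le n$, and $\pi_l=\gamma\sqrt{p_l}\in[p_l,1/2]$ for $l>n$. With $F=p_j$ and $Q=M_n^2$, inequality (3) gives
$$R\le C\big(p_jM_n^2+\sigma^2+\sigma p_j^{3/2}\big)\le C\big(p_jM_n^2+\varepsilon R\big).$$
The constant does not depend on $\varepsilon$, so the claim follows for small $\varepsilon$. It bounds the listening term by $CT$ when $j=\max D$. When $G=\{\max D\}$, the listening term is at most the speaking term, since $r\ge p$ and $\lambda_n\ge p$.

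*Relaying.* If $n=j$, then $\rho_n\ge p_j\lambda_n^2\ge cR$. Otherwise $\rho_n\ge cR/L^2$ by definition. In both cases $gb/\rho_n\le CL^2T$.

*Speaking, and airtime of the sources.* We claim that $R\le Cgp^2\lambda_n$ and $R\le CpK$. If $p=1/2$, both follow from $R\le C$.

Otherwise, apply Lemma 3 with $\pi=1/2$ on $G$ and $\pi=1$ elsewhere. If $G\cap S_k$ has mass $x_k$, then $v(S_k)\le4px_k$, and both $a(S_k)$ and $x_k$ are at most $m(S_k)$. Hence
$$R\le Cp\sum_k\min\{x_k,1\}\le Cp\min\{gp,K\}.$$
This proves the second claim, and the first when $M_n\ge1$.

If $M_n<1$, take $\gamma=M_n/\sigma\ge\sqrt{p_j}$ and lower $\pi_l$ to $\min\{\pi_l,\gamma\sqrt{p_l}\}$ for $l>n$. With $F=M_n$ and $Q=8gp^2$, inequality (3) gives $R\le C(gp^2M_n+\varepsilon R)$. The first claim follows.

*Airtime of the receivers.* Let $x_{l,t}$ be the probability that $l$ is rewarded at time $t$, so that $\sum_lx_{l,t}\le K$. The information received by $l$ is at most the sum of the entropies of its rewards. A Bernoulli variable of mean $x$ has entropy at most $x\ln(eN)+1/N$. Each message must be learned by at least $|D|/2$ players other than its source, so $|D|\,gb\le CTKL$.

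Every term of $\Psi_G$ is therefore at most $CL^2T$. ∎

## 4 Relay protocols for the communication problem

### 4.1 Rumor spreading under noise

The closest earlier work concerns the noisy PULL model, in which each of $N$ identical agents repeatedly sees a noisy symbol displayed by a random agent. Spreading one bit requires $\Omega(N)$ observations per agent (Boczkowski et al., 2018). This is attained up to a logarithm by forming weak opinions and then boosting them by majority (Clementi et al., 2018; D'Archivio et al., 2024; see also Feinerman et al., 2014).

We borrow this two-stage idea, along with random spreading codes from multiple-access communication. That cooperation can increase the throughput of a wireless network polynomially was shown in a Gaussian model by Özgür et al. (2007).

Our setting differs in several ways. Many messages must travel at once, players have different speeds, and a player can listen only by transmitting, which disturbs the others.

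### 4.2 Time bound of the crowd protocol

**Algorithm 1 (Crowd protocol, run for each group).**

1. Choose the relays according to $\Psi_G$, and split them into crowds, one per arm used. Cut each message into one piece per crowd.
2. *Speak.* Batches of sources jam a crowd's arm simultaneously, following random codes. The relays form a weak opinion on every bit.
3. *Relay.* For each bit, the two halves of the crowd take turns signalling their opinions to each other.
4. *Listen.* The crowd signals its opinions to the receivers.

**Theorem 5.** *Suppose that $b_i\ge\kappa_N^2$ for every source. Then the crowd protocol has error $\delta$ and duration at most $CL^5\,T^\star$.*

*Sketch of proof.* Consider a crowd of $m$ relays, each pulling with probability $\tau$, and let $\ell=m\tau$. After about $1/(p^2\ell)$ steps, a relay guesses a source's bit with an advantage of order $1/\sqrt m$. This is useless to the relay, but it tilts the crowd's majority. Other sources act only as noise, so they can speak at the same time. Each exchange between the halves doubles the advantage in about $1/(\tau\ell^2)$ steps. Once the advantage is constant, a receiver reads the bit in about $1/(r\ell^2)$ steps. Appendices A and B give the full proof. ∎

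Shorter messages can be padded, which increases $T^\star$ by a factor of at most $K^2$.

### 4.3 Two special cases

Taking every $n_i=N$ in (1) settles the task most often needed in MMAB.

**Corollary 6 (All-to-all exchange).** *If every player must send $b\ge\kappa_N^2$ bits to everyone, the optimal duration is, up to a power of $L$,*
$$b\Big(\frac1{p_N^2\lambda_N}+\frac N{p_N\lambda_N^2}+\frac{N^2}K\Big).$$
*When $M_N\le1$, this is of order $b/(M_Np_N^2)$.*

For $p_i=1/N$, the duration is $\tilde\Theta(bN^2)$. By Theorem 2, two of these players need $\tilde\Omega(bN^3)$ steps to exchange a single message if the others stay silent.

Next, take one source and one receiver of activation probability $p$, and $\lceil K/\tau\rceil$ bystanders of activation probability $\tau\le p$. Then $T^\star$ is of order
$$b\min\Big\{\frac1{p^3},\ \frac1{p^2}+\frac1{K\tau}\Big\}.$$
The bystanders are useless when $K\tau\le p^3$, and they save a factor $1/p$ when $K\tau\ge p^2$.

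**Collision sensing.** Theorem 5 still applies if players also observe collisions. So does Theorem 2, provided that each arm independently suffers, with probability in $[c_0,1-c_0]$, an outside interference that looks like a collision. Indeed, "no collision" is then a Bernoulli reward, and the actual reward adds no information. With perfect sensing, the bounds $R\le Cp_j$ and $|D|gb\le CTKL$ remain valid. They suffice for Corollary 6 whenever $Np_N\ge c$.

## 5 Online and strategic considerations

Let $f(U)$ be the probability that exactly one player of $U$ is active. Let $\mu_\theta(S)=\sum_k\theta_kf(S_k)$, with maximizer $S_{\rm opt}$. Arroues-Paykin et al. (2026) give a polynomial-time $\alpha$-approximation oracle for $\mu_\theta$ with $\alpha\ge1/\sqrt e$. A central controller running CUCB (Wang and Chen, 2017) then has $\alpha$-regret $O(\sqrt{K\min\{K,N\}T\ln T})$ over a horizon $T$. The controller can now be removed.

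**Proposition 7.** *Given a deterministic $\alpha$-approximation oracle, decentralized players can collect an expected total payout of at least*
$$\alpha T\mu_\theta(S_{\rm opt})-C\sqrt{K\kappa_NT\ln(KT)}-CK\kappa_NL^6\,T^\star .$$
*Here $T^\star$ and $L$ refer to the all-to-all exchange of $\lceil\kappa_N^2+\log_2(T+1)\rceil$ bits with $\delta=T^{-2}$, so the last term is polylogarithmic in $T$.*

The proof is in Appendix C.

### 5.1 Repeated play and price of stability

Arroues-Paykin et al. also show that the one-shot game has an unbounded price of stability. Repetition can help only if the players manage to notice that one of them misbehaves, which is a communication problem.

Fix $K$, known means $\theta$, and $M>0$. Let $N\to\infty$ with $\sum_ip_i=M$ and $p_1=O(p_N)$. A strategy profile over $T$ steps is an *$\varepsilon$-equilibrium* if no player $i$ can gain more than $\varepsilon p_iT$ in expectation by deviating. Over vectors $m\ge0$ with $\sum_km_k\le M$, define
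$$\omega(m)=\sum_k\theta_km_ke^{-m_k},\qquad m^{\rm opt}\in\arg\max\omega,\qquad m^{\rm eq}=\arg\max\sum_k\theta_k(1-e^{-m_k}).$$
A set $U$ of mass $x$ has $f(U)=xe^{-x}+o(1)$, so $\mu_\theta(S_{\rm opt})\to\omega(m^{\rm opt})$.

**Theorem 8.**

1. *If $T/N^2\to0$ and $\varepsilon\to0$, the expected payout per step of every $\varepsilon$-equilibrium tends to $\omega(m^{\rm eq})$.*
2. *If $T/(N^2\ln N)\to\infty$, then for every $\varepsilon>0$ and large $N$, some $\varepsilon$-equilibrium has expected payout per step at least $\omega(m^{\rm opt})-\varepsilon$.*

With one arm and $M\ge1$, the price of stability thus falls from $e^{M-1}/M$ to $1$.

*Sketch of proof.* Before order $N^2$ steps, one player has almost no effect on the others' observations. This is the mechanism behind anti-folk theorems (Fudenberg et al., 1998; Sugaya and Wolitzky, 2023). For longer horizons we use review strategies (Radner, 1985), with a punishment in the spirit of the synchronous algorithms of Boursier and Perchet (2020). No player has enough data to detect a deviation, but the relaying step combines their weak evidence. See Appendix D. ∎

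## 6 Conclusion

We characterized the time needed to communicate through collisions among heterogeneous asynchronous players, up to polylogarithmic factors. The tradeoff between fast and parallel exchanges reduces to one choice per message: how many of the most active players relay it.

Several cases remain open: unknown activation probabilities, receivers that want different messages, very short messages on many arms, and lower bounds under perfect collision sensing when $Np_N$ is small.

## AI Disclosure

This paper, including its proofs, was produced by an AI model (Claude).

# Appendix

## A Analysis of a single hop

**Lemma 9.** *Let $P_1,Q_1,\dots,P_m,Q_m$ be independent Poisson variables with $\mathbb EP_l=\mu_+$ and $\mathbb EQ_l=\mu_-$. Let $d=\mu_+-\mu_-\ge0$ and $v\ge\max\{1,\mu_++\mu_-\}$. Let $o_l$ be the sign of $P_l-Q_l$, with ties broken by fair coins. For $0<\beta\le\frac15\min\{1,d/\sqrt v\}$,*
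$$\mathbb P\Big(\frac1m\sum_lo_l<\beta\Big)\le e^{-m\beta^2/2},\qquad \mathbb P(o_l=-1)\le e^{-d^2/(2v)}.$$

*Proof.* The difference $X=P_l-Q_l$ satisfies $\mathbb P(X=k)\ge\mathbb P(X=-k)$ for $k>0$. Hence, for every $u$,
$$\mathbb Eo_l\ge\mathbb E\sin(uX)=e^{-(\mu_++\mu_-)(1-\cos u)}\sin(d\sin u).$$
Take $u=1/\max\{\sqrt v,d\}$ and use $\sin x\ge0.84x$ on $[0,1]$. This gives $\mathbb Eo_l\ge\frac25du\ge2\beta$, and Hoeffding's inequality yields the first bound. The second follows from the Chernoff bound $\mathbb P(X\le0)\le e^{-(\sqrt{\mu_+}-\sqrt{\mu_-})^2}$. ∎

By abstaining at random, a player can pull with any probability below its activation probability.

A *hop* transmits a bit $x\in\{\pm1\}$ on one arm during $s$ steps. There are $m$ listeners, each pulling with probability $\tau$ at every step, where $m\tau\le1/4$. The shared seed provides a uniform sign $\xi_t$ for each step. Call a step *free* if no other player pulls the arm.

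The hop has *strength* $\eta$ if the pairs $(\xi_t,\mathbf 1\{t\text{ is free}\})$ are i.i.d., independent of the listeners' pulls, and satisfy
$$z_+-z_-\ge\eta,\qquad\text{where }z_\pm=\mathbb P(t\text{ is free}\mid\xi_t=\pm x).$$
A listener's *opinion* is the sign of the sum of $\xi_t$ over the steps at which it was rewarded, with ties broken at random. The *bias* of the listeners is $x$ times their average opinion.

**Lemma 10.** *Consider a hop of strength $\eta$ with $s\ge1/\tau$.*

1. *If $\beta\le1/5$ and $s\ge C\beta^2/(\tau\eta^2)$, the bias is at least $\beta$, except with probability $e\sqrt s\,e^{-m\beta^2/2}$.*
2. *Each listener is wrong with probability at most $e\sqrt s\,e^{-cs\tau\eta^2}$.*

*Proof.* First let the number of steps be Poisson with mean $s$. At most one listener is rewarded per step. So the listeners' numbers of rewards at steps with $\xi_t=\pm x$ are independent Poisson variables, with means
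$$\mu_\pm=\tfrac12s\tau(1-\tau)^{m-1}\theta_kz_\pm .$$
Apply Lemma 9 with $v=s\tau$ and $d\ge\frac38c_0s\tau\eta$. Finally, condition on the number of steps being $s$, which has probability at least $1/(e\sqrt s)$. ∎

## B Proof of the time bound in Theorem 5

By (2), it suffices to serve one group $G$ in $CL^3\Psi_G$ steps.

**Choice of $n$.** Start from the minimizer in $\Psi_G$. If $n<\max D$, increase it to $\max D$. The new relaying term is at most the listening term. Then, if $gp>1$ and $n<\max G$, increase it to $\max G$. The new relaying term is at most $gb/(p\kappa_n)$. Neither change increases the speaking or listening term.

Write $\lambda=\lambda_n$ and $\kappa=\kappa_n$. Either $gp\le1$ or $M_n\ge gp$, and in all cases $M_n\ge|D|r$. Therefore
$$\frac{gb}{p\kappa}\le\frac b{p^2\lambda}+\frac{gb}{pK},\qquad\frac{|D|}{\lambda\kappa}\le\frac1{r\lambda^2}+\frac{|D|}K .$$
It follows that
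$$\Phi:=\frac b{p^2\lambda}+\frac{gb}{p\kappa}+\frac{gb}{p_n\lambda\kappa}+\frac{gb}{r\lambda^2}+\frac{gb|D|}{\lambda\kappa}\le C\Psi_G .$$

**Choice of relays.** Since $M_n=\sum_{l\le n}(lp_l)/l$, some $n'\le n$ satisfies $n'p_{n'}\ge M_n/(1+\ln N)$. Relays will pull with probability $\tau=p_{n'}/4\ge p_n/4$.

If $n'\ge3$, colour all players by their index modulo $3$. Run the protocol once for each of the nine pairs formed by a source colour and a receiver colour. The relays are the players of $[n']$ of one colour outside the pair. If $n'\le2$, player $1$ is the only relay. It need not send its own message to itself, and it will decode all others. In both cases there are $n''\ge n'/5$ relays, and no player has two roles at the same time.

Form $h$ crowds of $m$ relays, each with its own arm, where
$$m=\min\{n'',\lfloor1/(4\tau)\rfloor\},\qquad h=\min\{K,\lfloor n''/m\rfloor\},\qquad\ell=m\tau\le\tfrac14 .$$
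Either $m=n''$ or $\ell\ge1/8$. This gives
$$\ell\ge c\lambda/L,\qquad h\ell\ge c\kappa/L,\qquad h\le\max\{1,2\kappa_N\}.\tag{4}$$
In particular $h^2\le Cb$, by the assumption on message lengths. Cut each message into $h$ pieces, padded to a common odd length $y\le Cb/h$.

Let $C_2$ be a large constant. Call the crowds *small* if $m<C_2L$. Otherwise, split each crowd into two halves of size $\lfloor m/2\rfloor$, and set $\beta_0=\frac15\sqrt{C_2L/m}$.

**Speaking.** Split the sources into $u\le\lceil gp\rceil$ batches of at most $1/p$ players. A cyclic schedule with $\max\{u,h\}$ rounds lets each batch meet each crowd alone once.

During a meeting, consider a source with piece $(x_1,\dots,x_y)\in\{\pm1\}^y$. The seed gives it fresh signs $\xi_{1,t},\dots,\xi_{y,t}$ at each step. It pulls with probability $p/4$ if $\sum_a\xi_{a,t}x_a<0$, and abstains otherwise.

Fix one bit $x_a$. Its term decides the sign of the sum with probability
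$$\binom{y-1}{(y-1)/2}2^{-(y-1)}\ge\frac1{\sqrt{2y}}.$$
The other sources are independent of this one and all stay silent with probability at least $3/4$. With the signs $(\xi_{a,t})_t$, the meeting is thus a hop for $x_a$ of strength $p/(8\sqrt y)$. The relays use the same rewards for all bits.

Let each meeting last $\lceil1/\tau+CL^2y/(\ell p^2)\rceil$ steps. In a small crowd all relays listen, and they decode every bit by Lemma 10(2). In a large crowd the first half listens, and it reaches bias $\beta_0$ on every bit by Lemma 10(1). Using $\max\{u,h\}\le gh\le Cgb/h$ for the term $1/\tau$, and then (4), the duration is at most
$$C\frac{gb}{h\tau}+CL^2\Big(\frac b{\ell p^2}+\frac{gb}{h\ell p}\Big)\le CL^3\Phi .$$

**Relaying.** Small crowds skip this step. Large crowds work in parallel, each treating its at most $gy$ bits in turn. A relay *signals* an opinion $o$ by pulling with probability $\tau$ when $\xi_t=-o$, and abstaining otherwise.

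Suppose that one half signals, with $m_+$ right opinions, $m_-$ wrong ones, and bias at least $\beta\ge\beta_0$. The other half then hears a hop of strength
$$(1-\tau)^{m_-}-(1-\tau)^{m_+}\ge\tfrac34\tau(m_+-m_-)\ge\ell\beta/4 .$$
By Lemma 10(1), it reaches bias $\min\{2\beta,1/5\}$ in $C/(\tau\ell^2)$ steps. After $O(L)$ alternations, one half has bias at least $1/5$. The duration is at most $CLgy/(\tau\ell^2)\le CL^3\Phi$.

**Listening.** Split the receivers into $u'\le\lceil2|D|r\rceil$ batches of at most $\lfloor1/r\rfloor$ players. They listen by pulling with probability $r/4$. In $\max\{u',h\}$ rounds, each batch meets each crowd, which signals its final opinions one bit at a time.

These hops have strength at least $\ell/20$. By Lemma 10(2), $CL/(r\ell^2)$ steps per bit suffice. The duration is at most
$$CL\,gb\Big(\frac1{r\ell^2}+\frac{|D|}{h\ell^2}\Big)\le CL^3\Phi .$$

**Error.** Given the past, each application of Lemma 10 fails with probability at most $e\sqrt s\,e^{-C_3L}$. Here $C_3$ can be made as large as we wish, at the price of constant factors in the durations that are polynomial in $C_3$. Apart from these factors, the lengths $s$ and the number of applications are at most $e^{O(L)}$. A union bound gives total error at most $\delta$. ∎

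## C Proof of the regret bound in Proposition 7

The players alternate playing phases and all-to-all exchanges. Let $Y_k$ be the total reward collected on arm $k$ during the playing steps so far. Let $o_k$ be $1$ plus the sum of $f(S_k)$ over these steps.

The process $Y_k-\theta_k(o_k-1)$ is a martingale with increments bounded by $1$ and predictable variance at most $o_k$. Let $\Lambda=\ln(KT)$ and
$$\bar\theta_k=\min\Big\{1,\ Y_k/o_k+C\big(\sqrt{\Lambda/o_k}+\Lambda/o_k\big)\Big\}.$$
By Freedman's inequality and a union bound, with probability $1-1/T$ we have $0\le\bar\theta_k-\theta_k\le C\sqrt{\Lambda/o_k}$ for all arms and times.

At the start of a phase, every player runs the oracle on $\bar\theta$. They play the resulting allocation until some $o_k$ has doubled, a time they can all compute. They then exchange their reward counts for the phase. There are $O(K\ln T)$ exchanges, and all of them succeed with probability at least $1-1/T$.

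On these events, a playing step has $\alpha$-regret at most $\sum_k(\bar\theta_k-\theta_k)f(S_k)$. Summing over time gives $C\sqrt\Lambda\sum_k\sqrt{o_k-1}$, with the final values of $o_k$. This is at most $C\sqrt{K\kappa_NT\Lambda}$, because $\sum_kf(S_k)\le\kappa_N$. Each communication step costs at most $\kappa_N$, and the failure events cost $O(\kappa_N)$ in expectation. Theorem 5 concludes. ∎

## D Proof of the threshold in Theorem 8

In this appendix, constants may depend on all fixed parameters, and $p_i=\Theta(1/N)$.

**Short horizons.** Compare any strategy of player $i$ with permanent abstention. At each step, $i$ changes at most one other player's reward, from Bernoulli$(\theta_k)$ to Bernoulli$(\theta_k(1-p_i))$. By the chain rule and convexity, the laws of the other players' joint history, including their seeds, are within divergence $Cp_i^2T=o(1)$. By Pinsker's inequality, any deviation of $i$ changes this law by $o(1)$ in total variation.

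Let $m_k(t)$ be the mass selecting arm $k$ at time $t$ in the equilibrium. Always selecting $k$ would earn player $i$
$$p_i\sum_t\big(\mathbb E\,\theta_ke^{-m_k(t)}+o(1)\big).$$
Average the equilibrium conditions over $k$ with weights $m^{\rm eq}_k/M$, and sum over $i$:
$$\frac1T\sum_t\mathbb E\sum_k\theta_ke^{-m_k(t)}\big(m_k(t)-m^{\rm eq}_k\big)\ge-o(1).$$
The optimality of $m^{\rm eq}$ gives $\sum_k\theta_ke^{-m_k^{\rm eq}}(m_k(t)-m_k^{\rm eq})\le0$. Subtracting, and using $(e^{-x}-e^{-y})(y-x)\ge e^{-M}(y-x)^2$ on $[0,M]$, we obtain
$$\frac1T\sum_t\mathbb E\|m(t)-m^{\rm eq}\|^2\to0 .$$
This proves the first claim.

**Long horizons.** By restarting the strategy on blocks of between $N^3/2$ and $N^3$ steps, we may assume $T\le N^3$. Fix a small $\zeta>0$. Choose positive $x_1,\dots,x_K$ with $\sum_kx_k\le1$ and $\omega(Mx)\ge\omega(m^{\rm opt})-\zeta$.

An epoch consists of a review of $s=\lceil C_4N^2\ln N\rceil$ steps, followed by one vote per arm. At each review step, a player privately selects arm $k$ with probability $x_k$, or with probability $m_k^{\rm eq}/M$ if it is *punishing*. Votes use two halves of $\lfloor N/2\rfloor$ players and $\tau=\min\{p_N,1/(4N)\}$. The vote on arm $k$ has three stages.

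1. Each member of the first half counts its review rewards on arm $k$. It subsamples them so that, when everyone follows $x$, each step adds to its count with the same probability $\nu=c/N$. Its opinion is "guilty" if the count is below a private Poisson variable of mean $\nu s(1-\zeta p_N/2)$, with ties broken at random. A *suspicious* player always starts from "guilty".
2. The halves perform $O(\ln N)$ relaying hops, as in Appendix B.
3. For $\lceil N\ln^2N\rceil$ steps, everyone pulls arm $1$ with probability $\tau/2$. The exceptions are the $n_g$ members of the last listening half whose opinion is "guilty", who use $\tau$. A pull is rewarded with probability $\theta_1e^{-\tau(N+n_g)/2}+O(1/N)$. Each player thus estimates the bias toward "guilty" within $1/20$. It becomes suspicious forever if its estimate exceeds $-1/10$, and also punishes forever if it exceeds $1/10$.

The two thresholds are a form of graded agreement (Feldman and Micali, 1997). Votes take a vanishing fraction of the time. Let $\beta_0=c\sqrt{C_4\ln N/N}$. For large $C_4$, the claims below hold in all epochs with probability $1-o(1)$.

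*If nobody deviates,* Lemma 9 applies with $d=\nu s\zeta p_N/2$ and $v=2\nu s$, after Poissonizing as in Lemma 10. It gives an initial bias $\beta_0$ toward "not guilty", which relaying raises to $1/5$. Nobody becomes suspicious. Player $i$ earns $p_i(\omega(Mx)/M-o(1))$ per step.

*If player $i$ deviates,* we measure biases among the other players. Suppose that nobody is punishing yet, and that $i$ selects arm $k$ in $s_1\ge(x_k+\zeta)s$ review steps.

To handle adaptivity, draw in advance two i.i.d. sequences of steps, one used when $i$ selects $k$ and one used otherwise. For each fixed $s_1$, the other players' counts have mean
$$\nu\,\frac{s-p_is_1}{1-p_ix_k}\le\nu s(1-\zeta p_N).$$
Poissonize both lengths, apply Lemma 9, and take a union bound over $s_1$. The initial bias toward "guilty" is then at least $\beta_0$.

In a hop, each listener's sum is least favourable to the correct verdict if $i$ jams exactly the steps whose sign equals that verdict. This behaviour is i.i.d. and reduces the strength by $O(1/N)=o(\beta_0)$. Relaying therefore still reaches bias $1/5$. In stage 3, player $i$ shifts reward probabilities by $O(1/N)$, so all other players start punishing.

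Let $e$ be the first epoch after which some other player punishes, if there is one. All other players are then suspicious, so they all punish from epoch $e+2$ on. We bound the conditional expected reward of $i$ per review step, averaged over each epoch.

- Before epoch $e$, it selects each arm $k$ with frequency below $x_k+\zeta$. It earns at most $p_i(\omega(Mx)/M+K\zeta+o(1))$.
- From epoch $e+2$ on, it earns at most $p_i(\max_k\theta_ke^{-m_k^{\rm eq}}+o(1))$. By the optimality conditions for $m^{\rm eq}$, this maximum equals $\omega(m^{\rm eq})/M\le(\omega(Mx)+\zeta)/M$.

The votes, epochs $e$ and $e+1$, a final incomplete epoch and the failure events contribute $o(p_iT)$. The gain from deviating is thus at most $(K\zeta+\zeta/M+o(1))p_iT$. Taking $\zeta$ small proves the second claim. ∎
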